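\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{setspace,amsmath,amssymb,amsthm,booktabs,url}
\usepackage[round]{natbib}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\TCN}{f^{\mathrm{TCN}}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Softmax}{Softmax}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Supports Suffice: A Short Proof of Universality for the Transformer Choice Net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
A sequential choice model specifies which item a customer takes next, given the items that were offered and those that remain. Wang, Li and Talluri proved that their Transformer Choice Net represents every such model exactly. Their construction uses a modified attention activation to count items, converts the counts into a base-4 integer, and looks that integer up with tent functions. In this paper we give a simpler proof that needs none of these devices. Two ordinary softmax averages produce a vector whose nonzero positions list the item, the candidates and the assortment. One ReLU tests whether these positions lie in a given set, and the output weights are then chosen one at a time, largest set first. The proof takes two paragraphs and uses no outside result. It also shows that the theorem survives when the query and key matrices are fixed arbitrarily in advance.
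\end{abstract}

\section{Introduction}

What a shopper picks next can depend on everything on display and on everything already in the cart. Before fitting a neural network to such behavior, one would like to know that the architecture excludes no pattern of dependence.

\citet{wang2023} proposed the Transformer Choice Net (TCNet) for this prediction problem and supplied the guarantee. Their main theoretical result, Theorem 2 of that paper, is that a TCNet can reproduce any \textit{sequential choice model}. The proof is arithmetic. It gives each situation the customer can face its own integer, and builds a decoder that recognizes each integer. To obtain integers at all, it replaces softmax by an unnormalized activation in two sub-layers.

Our observation is that the arithmetic is unnecessary. An average of one-hot vectors is nonzero exactly on the set that was averaged, and a single ReLU can tell whether that set is contained in another. Containment tests form a triangular system, so they can be combined into any function.

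The paper makes three contributions:
\begin{itemize}
\item We give a two-paragraph proof of the representation theorem (Appendix \ref{apx:proof}), with the same hypotheses and the same exact conclusion as the original.
\item We obtain a plainer network. It has standard softmax attention, two active attention sub-layers instead of three, and a third as many decoder units.
\item We examine the two conventions of the original proof, one-hot features and finite utilities, and show how far each can be relaxed.
\end{itemize}

\section{Literature Review}
\label{sec:review}

We discuss the original proof first, and then the sources of the tools that we use.

\textbf{Expressiveness of neural choice models.} The closest work is Appendix A of \citet{wang2023}, which is the simplest earlier proof of the theorem that we know. We keep its overall plan, in which the encoders record the input and the decoder returns the utility, and we replace both the code and the decoding; \S\ref{sec:remarks} compares the two. The online appendix of the \citet{wangjournal} sets up expressiveness differently, with a compact feature domain and with masks added to the features. Our subject is the exact statement for a finite set of items, and we make no claim about that other formulation. For different architectures, \citet{zhang2025} prove universality in the featureless single-choice setting by raising the order of interaction layer by layer, and \citet{xiao2026} characterize when circuits of logit units approximate all deterministic choice tables.

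\textbf{Transformers and set functions.} Base-4 codes for sets appear in \citet{zaheer2017}. That zero queries turn softmax attention into an average is noted by \citet{lee2019}, and \citet{wang2023} use it in their cross-attention. Storing a token and an aggregate of all tokens in separate coordinates is also a known device \citep{alberti2023}. \citet{yun2020} and \citet{kajitsuka2024} prove general universality theorems by constructing numerical identifiers of a token in its context. \citet{dong2025} give an approximation theorem for multi-head attention with random frozen queries and keys.

\textbf{Triangular systems.} Our recursion for the output weights is M\"obius inversion \citep{rota1964}. In choice theory, \citet{block1960} apply such an inversion over supersets to probabilities, and \citet{batsell1985} apply one over subsets to utilities. \citet{wang2023} use the latter decomposition as motivation, although their proof does not rely on it. \citet{rajaraman2026} realize the M\"obius expansion of a Boolean function with one attention head per monomial. Interpolation by a triangular matrix of ReLU activations appears in \citet{zhang2017}. None of these tools is ours. What we add is their use on the supports of attention outputs, where inclusion already provides the triangular order.

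\section{Problem Setup}
\label{sec:setup}

Let $\cN=\{1,\ldots,n\}$ be the set of items. A customer is offered an \textit{assortment} $\cS\subseteq\cN$, and the \textit{candidates} $\cC\subseteq\cS$ are the items not yet taken. We call a triple $(i,\cC,\cS)$ with $i\in\cC\subseteq\cS\subseteq\cN$ a \textit{state}. There are $n3^{n-1}$ states.

\textbf{Sequential choice model.} Such a model gives a distribution $\prob(\cdot|\cC,\cS)$ on $\cC$ for every nonempty $\cC\subseteq\cS$. As in the proof of \citet{wang2023}, it is specified by one arbitrary real utility per state:
\begin{equation}
\prob(i|\cC,\cS)=\frac{\exp(u_i^{\cC,\cS})}{\sum_{j\in\cC}\exp(u_j^{\cC,\cS})}.
\label{eqn:model}
\end{equation}
Every model with positive probabilities has this form, with $u_i^{\cC,\cS}=\log\prob(i|\cC,\cS)$.

\textbf{Single-choice and multi-choice models.} For each assortment, the former gives a distribution $\prob(i|\cS)$ on items $i\in\cS$, and the latter gives a distribution $\prob(\cB|\cS)$ on baskets $\cB\subseteq\cS$. A sequential model makes a single choice by setting $\cC=\cS$. It generates a basket by drawing and removing candidates until it draws an extra stopping item, which is always offered.

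\textbf{Features.} Again as in the original proof, item $k$ has the one-hot feature $x_k=e_k\in\R^n$. Vectors are rows, and $\mathbf{1}_{\cS}=\sum_{k\in\cS}e_k$. Proposition \ref{prop:scope} treats general features and zero probabilities.

\section{Transformer Choice Net}
\label{sec:TCN}

We recall the architecture of \citet{wang2023}, which adapts that of \citet{vaswani2017}. We need only the case of one layer and one head, with softmax attention and ReLU activations.

\subsection{Attention Mechanism}

Let $X$ and $Y$ be matrices with one row per item and $d_v$ columns. An attention sub-layer, with its residual connection, is the map
$$X\mapsto X+\Softmax\big(XW_Q(YW_K)^\top\big)\,YW_V,$$
where $W_Q,W_K,W_V\in\R^{d_v\times d_v}$ and the softmax acts on each row. It is called self-attention when $Y=X$.

\subsection{Architecture of TCNet}

A feed-forward network is a map $x\mapsto\ReLU(xW_1+b_1)W_2+b_2$, applied to each row. An embedding sub-layer is such a network, with hidden and output width $d_v$. A feed-forward sub-layer is the same with a residual connection.

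The \textit{assortment encoder} passes the features of $\cS$ through an embedding, a self-attention and a feed-forward sub-layer, and returns a matrix $\tilde X^{\cS}$.

The \textit{candidates encoder} passes the features of $\cC$ through an embedding, a self-attention, a cross-attention with $Y=\tilde X^{\cS}$, and a feed-forward sub-layer.

The \textit{utility decoder} is a feed-forward network of any hidden width with scalar output. It turns the row of each candidate $i$ into a latent utility. The softmax of these utilities over $\cC$ is the output $\TCN_i(\cC,\cS)$.

Layer normalization and dropout, which \citet{wang2023} add for training, are absent from their proof and from ours.

\section{Expressiveness of TCNet}
\label{sec:util}

Since the network ends with the same softmax as \eqref{eqn:model}, it represents a model as soon as it computes the utilities. The encoders will present the state $(i,\cC,\cS)$ to the decoder as
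\begin{equation}
z=\left(e_i,\ \frac{\mathbf{1}_{\cC}}{|\cC|},\ \frac{\mathbf{1}_{\cS}}{|\cS|}\right)\in\R^{3n},
\label{eqn:code}
\end{equation}
and the decoder will respond only to the \textit{support} of $z$, the set of its nonzero positions.

\begin{theorem}[{\citealp[Theorem 2]{wang2023}}]
\label{thm:main}
For every sequential choice model \eqref{eqn:model}, some TCNet satisfies
$$\TCN_i(\cC,\cS)=\prob(i|\cC,\cS)\qquad\text{for all } i\in\cC\subseteq\cS\subseteq\cN.$$
Indeed, any real numbers $u_i^{\cC,\cS}$, one per state, are the latent utilities of a TCNet.
\end{theorem}

Appendix \ref{apx:proof} contains the entire proof. The next two statements are supplements on which it does not depend, and they are proved in Appendix \ref{apx:more}.

\begin{proposition}
\label{prop:scope}
\begin{enumerate}
\item[(a)] Theorem \ref{thm:main} holds for given features $x_1,\ldots,x_n\in\R^d$ if and only if they are distinct.
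\item[(b)] A model that gives some candidate probability zero is not represented by any TCNet with real latent utilities, but it is a limit of such networks. It is represented exactly if the decoder may end in a logarithm, with $\log 0=-\infty$.
\end{enumerate}
\end{proposition}

\citet{wang2023} also state the following consequence of their theorem.

\begin{corollary}
\label{cor:all}
A TCNet can represent every single-choice model and every multi-choice model with positive probabilities. With the logarithm of Proposition \ref{prop:scope}(b), positivity is not needed.
\end{corollary}

\subsection{Remarks on the Proof}
\label{sec:remarks}

\textbf{Comparison with the original construction.} \citet{wang2023} form the vector $e_i+\mathbf{1}_{\cC}+\mathbf{1}_{\cS}$ and recover the state from its four levels. They map it injectively to an integer with the weights $4,4^2,\ldots,4^n$, and isolate each integer with a tent made of three ReLUs. Here the state is visible in \eqref{eqn:code}, no reduction to one dimension takes place, and no state has to be isolated from the others. Table \ref{tab:compare} lists the differences. In exchange, we pad the features from length $n$ to $3n$, and the output weights come from a one-line recursion instead of being the utilities themselves.

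\begin{table}[ht!]
\centering\small
\begin{tabular}{l|c|c}
\toprule
 & \citet{wang2023} & This paper\\
\midrule
Active attention sub-layers & 3 & 2\\
Attention activations & $1+\ReLU$ and softmax & softmax\\
Residual connections & one removed & all kept\\
Identifier of a state & base-4 integer & support\\
ReLUs per state & 3 & 1\\
Hidden weights of the decoder & up to $4^n$ & $0$ or $-n$\\
Latent dimension & $n$ & $3n$\\
\bottomrule
\end{tabular}
\caption{The two constructions.}
\label{tab:compare}
\end{table}

\textbf{Both remaining attention sub-layers are needed.} Without the cross-attention, the output does not depend on $\cS$. Without the candidates' self-attention, the odds between two items do not depend on $\cC$. For $n\ge3$, either restriction excludes some models.

\textbf{Queries and keys are irrelevant.} Fix all query and key matrices arbitrarily, and keep the other encoder parameters of Appendix \ref{apx:proof}. The last two blocks of \eqref{eqn:code} become weighted averages with positive weights, so the support of $z$ does not change. Let $\delta>0$ be the least nonzero entry of $z$ over the finitely many states. The proof then applies with $1/\delta$ in place of the factor $n$ in \eqref{eqn:unit}, and it gives the same output weights.

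\section{Conclusion and Future Directions}

The universality of TCNet comes down to two facts: softmax weights are positive, and inclusion is a partial order. We end with two questions that the argument leaves open.

\textbf{Smaller decoders.} Like the original, our decoder is exponentially wide. Every unit with output weight zero can be deleted, so one may ask which behavioral assumptions make most of the weights in \eqref{eqn:weights} vanish.

\textbf{Layer normalization.} Centering a vector does not preserve its support. It would be useful to have an equally short proof for the normalized network that is trained in practice.

\appendix

\section{Proof for Theorem \ref{thm:main}}
\label{apx:proof}

\begin{proof}
In both encoders, embed item $k$ as $(e_k,0,0)\in\R^{3n}$, using $W_1=(I_n\ 0\ 0)$ and $W_2=I_{3n}$. In the candidates encoder, let $W_V$ act as $(p,q,r)\mapsto(0,p,0)$ in the self-attention and as $(p,q,r)\mapsto(0,0,p)$ in the cross-attention. Set all other encoder parameters to zero. Then these two sub-layers add plain averages of their values, and the other residual sub-layers are identities. So the state $(i,\cC,\cS)$ reaches the decoder as
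$$z=\big(e_i,\ \mathbf{1}_{\cC}/|\cC|,\ \mathbf{1}_{\cS}/|\cS|\big).$$
Every nonzero entry of $z$ is at least $1/n$. The support $A$ of $z$ lists $\{i\}$, $\cC$ and $\cS$ side by side, so it determines the state, and we may write $u_A$ for $u_i^{\cC,\cS}$.

Let $\cF$ be the family of all these supports. For each $B\in\cF$, give the decoder one hidden unit, with output weight $c_B$. We choose the unit so that, on the vector $z$ with support $A$, it computes
\begin{equation}
\ReLU\Big(1-n\sum_{k\notin B}z_k\Big)=
\begin{cases}1&\text{if }A\subseteq B,\\ 0&\text{otherwise;}\end{cases}
\label{eqn:unit}
\end{equation}
the sum is $0$ in the first case and at least $1/n$ in the second. The decoder therefore returns $\sum_{B\in\cF,\,B\supseteq A}c_B$. This equals $u_A$ once we define, in order of decreasing $|A|$,
\begin{equation}
c_A=u_A-\sum_{B\in\cF,\ B\supsetneq A}c_B.
\label{eqn:weights}
\end{equation}
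The final softmax now gives \eqref{eqn:model}.
\end{proof}

\section{Appendix for Section \ref{sec:util}}
\label{apx:more}

\subsection{Proof for Proposition \ref{prop:scope}}

\begin{proof}
(a) If $x_j=x_k$ with $j\ne k$, every TCNet gives both items probability $1/2$ when $\cC=\{j,k\}$, so the theorem fails.

For distinct features, it suffices to find an embedding sub-layer that sends $x_j$ to $(e_j,0,0)$. We use a triangular interpolation in the manner of \citet{zhang2017}. Number the items so that $\|x_1\|\le\cdots\le\|x_n\|$. For $j<k$,
$$2\langle x_j,x_k\rangle<\|x_j\|^2+\|x_k\|^2\le2\|x_k\|^2.$$
Hence we can pick $\theta_k<\|x_k\|^2$ with $\theta_k\ge\langle x_j,x_k\rangle$ for all $j<k$. The matrix $H$ with entries $H_{jk}=\ReLU(\langle x_j,x_k\rangle-\theta_k)$ is triangular with positive diagonal, and so invertible. Let the first $n$ hidden units be $\ReLU(\langle x,x_k\rangle-\theta_k)$, let the other $2n$ be zero, and take $W_2=\mathrm{diag}(H^{-1},0,0)$ and $b_2=0$. On input $x_j$ the first $n$ units give row $j$ of $H$, so the output is $(e_j,0,0)$.

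(b) The softmax of real numbers is positive, which proves the first claim. For $\varepsilon>0$, Theorem \ref{thm:main} with $u_i^{\cC,\cS}=\log(\prob(i|\cC,\cS)+\varepsilon)$ gives
$$\TCN_i(\cC,\cS)=\frac{\prob(i|\cC,\cS)+\varepsilon}{1+|\cC|\varepsilon},$$
which is within $n\varepsilon$ of $\prob(i|\cC,\cS)$ at every state. For the last claim, apply Theorem \ref{thm:main} with $u_i^{\cC,\cS}=\prob(i|\cC,\cS)$ and append the logarithm. The softmax then returns $\prob(i|\cC,\cS)$ exactly.
\end{proof}

\subsection{Proof for Corollary \ref{cor:all}}

\begin{proof}
By Theorem \ref{thm:main} and Proposition \ref{prop:scope}(b), it is enough to find a sequential model that generates the given model and is positive whenever the given model is. For a single-choice model, take $\prob(i|\cC,\cS)=\prob(i|\cC)$.

For a multi-choice model, we reveal the basket in uniformly random order, as \citet{wang2023} do when they generate training samples. Call the stopping item $0$ and fix $\cS$. For $\cD\subseteq\cS$, put
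$$G(\cD)=\frac{\prob(\cD|\cS)}{|\cD|!},\qquad F(\cD)=\sum_{\cD\subseteq\cB\subseteq\cS}|\cB\setminus\cD|!\;G(\cB).$$
Then $F(\emptyset)=1$ and
$$F(\cD)=G(\cD)+\sum_{i\in\cS\setminus\cD}F(\cD\cup\{i\}),$$
because each $\cB\supsetneq\cD$ occurs in $|\cB\setminus\cD|$ terms of the last sum, each time with coefficient $(|\cB\setminus\cD|-1)!$.

Suppose that the assortment is $\cS\cup\{0\}$, that the items of $\cD$ have been taken, and that $F(\cD)>0$. Let the customer take $i\in\cS\setminus\cD$ with probability $F(\cD\cup\{i\})/F(\cD)$ and stop with probability $G(\cD)/F(\cD)$. In all other situations let the choice be uniform. This is a sequential model on $\cN\cup\{0\}$, and it is positive if the given model is.

If $\prob(\cB|\cS)>0$, then $F$ is positive on all subsets of $\cB$, and the probability of taking $\cB$ in a given order and then stopping telescopes to $G(\cB)$. Summing over the $|\cB|!$ orders gives $\prob(\cB|\cS)$. These baskets have total probability one, so all the others receive probability zero, as required.
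\end{proof}

\end{document}
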